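# Sparsity Constrained ℓ₁ Regression via Covering Programs: A Sharp Threshold at Condition Number Three under Randomized ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse least squares can be approximated efficiently under any constant bound on the restricted condition number, provided the bound holds at a large enough multiple of the sparsity. We show that nonsmooth objectives behave differently. Consider minimizing $\|Bx-b\|_1$ over $k$-sparse vectors, and suppose that $B$ distorts the $\ell_1$ norm of $K$-sparse vectors by a factor of at most $\kappa$. If $\kappa<3$ and $K\ge Ck/(3-\kappa)^4$, a sequence of linear programs finds a $k$-sparse solution within a factor $O(1/(3-\kappa))$ of optimal, up to any prescribed additive error. If $\kappa>3$ and $K=k^{1+o(1)}$, then under the randomized Exponential Time Hypothesis no polynomial-time algorithm achieves any finite factor, even with $K$ nonzeros. Under the same hypothesis and at the same orders, sparse recovery is intractable for every null space constant above one, while $\ell_1$ minimization is known to succeed for every constant below one.

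**Keywords:** Sparsity Constrained Optimization, Nonsmooth Optimization, Multi-Stage Convex Relaxation, Restricted Isometry, Computational Threshold

## 1. Introduction

We study the sparsity constrained problem

$$\min_x\ f(x)\triangleq\|Bx-b\|_1,\quad \text{s.t. } \|x\|_0\le k, \tag{1}$$

where $B\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$. We write $f^*$ for its optimal value. The *restricted $\ell_1$ condition number* of order $K$ is

$$\kappa_K(B)\triangleq\frac{\max\{\|Bh\|_1:\|h\|_1=1,\ \|h\|_0\le K\}}{\min\{\|Bh\|_1:\|h\|_1=1,\ \|h\|_0\le K\}}.$$

The numerator equals the largest $\ell_1$ norm $L$ of a column of $B$, and $f$ is $L$-Lipschitz in the $\ell_1$ norm. A bound on $\kappa_K$ is also called the RIP-1 property. Problem (1) arises in robust feature selection and in sparse recovery from sketches.

Yuan and Ghanem (2016) consider $\min f(x)$ subject to $\|Ax\|_0\le k$ for convex Lipschitz $f$, which includes Eq (1). They rewrite the problem as a mathematical program with equilibrium constraints (MPEC). Their methods start from the $\ell_1$ relaxation and refine it through further convex subproblems. They report better objective values than $\ell_1$ relaxation and hard thresholding, but their analysis concerns convergence to KKT points and does not bound the value attained.

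This leaves two questions. When does good conditioning make a nonsmooth sparse problem tractable? How far beyond the $\ell_1$ relaxation can additional convex stages go?

**Challenges and Contributions:** We address three difficulties.

**(a)** The $\ell_1$ relaxation can fail with $\kappa_K$ arbitrarily close to one, however large $K$ is (Proposition 1). We replace it by a sequence of covering programs. If $\kappa_K\le\kappa<3$ at an order $K=O(k/(3-\kappa)^4)$, they produce a $k$-sparse $x$ with $f(x)\le O(1/(3-\kappa))f^*+\delta$ in polynomial time (Theorem 1).

**(b)** A matching lower bound needs hard instances whose sparse solution is unique and stable. We construct such instances with $\kappa_K\le3+\epsilon$, for any $\epsilon>0$ and any order $K=k^{1+o(1)}$. They have $f^*=0$. Under the randomized Exponential Time Hypothesis (rETH), no polynomial-time algorithm finds a $K$-sparse $x$ with $f(x)\le(1-\epsilon)f(0)$ (Theorem 2).

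**(c)** Non-convex methods might be expected to succeed under a weaker null space condition than $\ell_1$ minimization requires. Under rETH and at orders $k^{1+o(1)}$, the constant in that condition cannot be increased. Under the same assumptions, no $\ell_1$ condition number bound above one suffices for *general* convex Lipschitz objectives (Theorem 3).

**Table 1:** Thresholds when the assumption holds at a sufficiently large constant multiple of $k$.

| Assumption on $B$ | Polynomial-time recovery | Intractable under rETH |
|---|---|---|
| restricted $\ell_p$ condition number, $p>1$ | every constant (Allen-Zhu et al., 2016) | no constant |
| restricted $\ell_1$ condition number | below 3 [This paper] | above 3 [This paper] |
| null space constant | below 1 (classical) | above 1 [This paper] |

**Organization and Notations:** Section 2 reviews earlier work. Section 3 gives the algorithm and Section 4 the lower bound. Section 5 compares convex and non-convex relaxations, and Section 6 concludes. Absolute values, positive parts $(\cdot)_+$, floors and inequalities act elementwise. The symbol $\odot$ is the elementwise product, and $[d]=\{1,\dots,d\}$. Running times refer to rational input.

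## 2. Related Work

**Smooth objectives.** **(a)** Hard thresholding matches the best $k$-sparse value using a number of nonzeros that is quadratic in the restricted condition number (Jain et al., 2014). **(b)** Axiotis and Sviridenko (2021) make the dependence linear. **(c)** Lin et al. (2026) rule out smaller powers under a Small-Set Expansion Hypothesis. In these results, a larger constant condition number only costs a larger constant in the sparsity.

**Restricted isometry in other norms.** **(a)** Berinde et al. (2008) relate RIP-1 to lossless expanders and prove that $\ell_1$ minimization succeeds for their adjacency matrices. **(b)** Indyk and Razenshteyn (2013) study the structure of RIP-1 matrices with distortion close to one. **(c)** Allen-Zhu et al. (2016) show that for $p>1$, any constant $\ell_p$ distortion permits efficient recovery at a large enough order. The order they require diverges as $p\to1$.

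**Multi-stage methods.** Reweighted $\ell_1$ minimization (Candès et al., 2008), multi-stage convex relaxation (Zhang, 2010) and the MPEC methods update the penalty between stages. Our method also updates the matrix, by truncating its entries. Truncation is a standard way to strengthen covering programs (Carr et al., 2000). Our analysis uses Maurey's sampling argument (Pisier, 1981).

**Hardness results.** **(a)** Sparse regression is hard for general matrices (Natarajan, 1995; Foster et al., 2015; Price et al., 2022), and poor conditioning creates computational gaps (Zhang et al., 2014). **(b)** Computing isometry and null space constants is hard (Tillmann and Pfetsch, 2014). This differs from recovery when a good constant is promised. **(c)** Applebaum et al. (2010) *assume* that a non-expanding set planted in a random expander is hard to detect. Our instances have a similar shape, but we derive their hardness from worst-case satisfiability.

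## 3. Multi-Stage Covering Method

Suppose that $\kappa_K(B)\le\kappa$. After multiplying $B$ and $b$ by $\kappa/L$, we may assume

$$\|Bh\|_1\le\kappa\|h\|_1\ \text{ for all }h,\qquad \|Bh\|_1\ge\|h\|_1\ \text{ if }\|h\|_0\le K. \tag{2}$$

### 3.1 Covering Reformulation

Let $G\triangleq[B,-B]$. For $z=(z^+,z^-)\in\mathbb R_+^{2n}$, put $\bar z\triangleq z^++z^-$. Given caps $\lambda\in\mathbb R^m_+$, define

$$P_i(z)\triangleq\sum_a z_a\min\{(G_{ia})_+,\lambda_i\},\qquad N_i(z)\triangleq\sum_a z_a\min\{(-G_{ia})_+,\lambda_i\},$$

$$E_\lambda(y,z)\triangleq\sum_i\operatorname{dist}\big(y_i,[-N_i(z),P_i(z)]\big).$$

Thus $E_\lambda$ measures the part of $y$ that the truncated columns fail to cover. It is convex and piecewise linear in $(y,z)$, and 1-Lipschitz in $y$ for the $\ell_1$ norm.

The next lemma shows that a cheap cover of $Bg$ must overlap $g$, even if the cover is dense.

**Lemma 1.** *Assume Eq (2), with any $\kappa\ge1$. Let $J$ be a positive integer with $\|g\|_0+J\le K$. For all $z\ge0$ and $\lambda\ge0$,*

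$$\|(|g|-\bar z)_+\|_1\le\left(\frac{\kappa-1}{2}+\sqrt{\frac{\kappa\|\lambda\|_1}{J}}\right)\|z\|_1+E_\lambda(Bg,z). \tag{3}$$

**Proof.** For $z=0$ this follows from Eq (2). Otherwise, draw $J$ indices independently with probabilities $z_a/\|z\|_1$. Let $w=(w^+,w^-)$ be the vector of counts multiplied by $\|z\|_1/J$. Then $\mathbb Ew=z$, $\|w\|_1=\|z\|_1$ and $\|w\|_0\le J$. Put $y=Bg$.

(i) Fix a row with $y_i\ge0$. Let $s_1,t_1$ be the sums of the positive and negative parts of the terms $B_{ij}w_j^+$. Define $s_2,t_2$ in the same way from the terms $-B_{ij}w_j^-$. We have $|y_i-s|=y_i+s-2\min\{y_i,s\}$, and

$$\min\{y_i,s_1\}+\min\{y_i,s_2\}\ge y_i-(y_i-s_1-s_2)_+.$$

Since $s_1+s_2\ge P_i(w)$, it follows that

$$|y_i-(Bw^+)_i|+|y_i+(Bw^-)_i|\le s_1+t_1+s_2+t_2+2(y_i-P_i(w))_+.$$

Rows with $y_i<0$ are symmetric, with $N_i$ in place of $P_i$. Summing over the rows and using both parts of Eq (2) gives

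$$\|g-w^+\|_1+\|g+w^-\|_1\le\kappa\|z\|_1+2E_\lambda(y,w).$$

(ii) If $g_j\ge0$, then $|g_j-w_j^+|+|g_j+w_j^-|=\bar w_j+2(g_j-w_j^+)_+$. The case $g_j<0$ is symmetric. The left side of the last display is therefore at least $\|z\|_1+2\|(|g|-\bar w)_+\|_1$. Hence

$$\|(|g|-\bar w)_+\|_1\le\tfrac{\kappa-1}{2}\|z\|_1+E_\lambda(y,w). \tag{4}$$

(iii) Both $P_i(w)$ and $N_i(w)$ have variance at most

$$V_i\triangleq\frac{\|z\|_1}{J}\,\lambda_i\sum_a z_a|G_{ia}|.$$

Only one of them matters in each row, according to the sign of $y_i$. By the Cauchy–Schwarz inequality,

$$\mathbb E\,E_\lambda(y,w)\le E_\lambda(y,z)+\sum_i\sqrt{V_i}\le E_\lambda(y,z)+\|z\|_1\sqrt{\kappa\|\lambda\|_1/J}.$$

Take expectations in Eq (4) and apply Jensen's inequality to its left side. ∎

The factor $(\kappa-1)/2$ is less than one exactly when $\kappa<3$.

### 3.2 Proposed Optimization Framework

For $1\le\kappa<3$, set

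$$\gamma\triangleq\frac{3-\kappa}{2},\qquad \tau\triangleq\frac{\gamma}{120},\qquad T\triangleq\lceil4/\gamma\rceil.$$

**Algorithm 1: A Multi-Stage Covering Method for Problem (1)**

**(S.0)** Rescale $B$, $b$ and the tolerance $\delta>0$ by $\kappa/L$. Set $x=0$ and $R=2\|b\|_1$.

**(S.1)** If $3R\le\delta$, go to (S.5). Set $y=b-Bx$, $\theta=\tau R/(2k)$ and $p=0\in\mathbb R^n$.

**(S.2)** Repeat the following $T$ times. Set $\lambda=(|y|+|B|p)/\theta$ and solve

$$\min_{u,\ z\ge0}\ \|z\|_1,\quad\text{s.t. } |u|\le p,\quad E_\lambda(y-Bu,z)\le4\tau R,\quad \|z\|_1\le R. \tag{5}$$

If it is infeasible, go to (S.5). Otherwise set $p:=p+\theta\lfloor\bar z/\theta\rfloor$.

**(S.3)** Compute $\hat u\in\arg\min_{|u|\le p}\|y-Bu\|_1$.

**(S.4)** Keep the $k$ largest entries of $x+\hat u$ in magnitude, and round them toward zero to multiples of $R/(200k)$. Call the result $x$. Set $R:=R/2$ and go to (S.1).

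**(S.5)** Return the iterate $x$ with the smallest objective value.

Three features of the method are worth noting.

**(a) Monotone box.** Within a round, $p$ only increases. Corrections inside the box $|u|\le p$ are free, so each stage pays only for what earlier stages missed.

**(b) Truncation.** The caps limit how much of a row can be covered by very large entries with very small weights. Such fractional solutions have no sparse counterpart.

**(c) Subproblems.** Eq (5) and step (S.3) are linear programs. The entries of $p$ are multiples of $\theta$, we have $\|p\|_1\le TR$, and $x$ is rounded in each round. All subproblems therefore have polynomial bit length.

### 3.3 Theoretical Analysis

We first show that a round halves the error until the noise level is reached.

**Lemma 2.** *Assume Eq (2) with $\kappa<3$ and $K\ge48Tk/\tau^3$, and let $x^*$ solve Eq (1). Suppose that a round starts with $\|x-x^*\|_1\le R$ and $f^*\le\tau R$. Then all its programs are feasible, and the new iterate is within $R/2$ of $x^*$ in the $\ell_1$ norm.*

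**Proof.** Put $h=x^*-x$. Then $\|h\|_0\le2k$ and $y=Bh+e$ with $\|e\|_1\le\tau R$. Let $u_p$ be $h$ clipped to $[-p,p]$, and define

$$D(p)\triangleq\|h-u_p\|_1=\|(|h|-p)_+\|_1\le R.$$

(i) *Eq (5) has a feasible point with $\|z\|_1\le D(p)$.* Obtain $h'$ from $h-u_p$ by deleting the entries smaller than $\theta$ in magnitude. This removes mass at most $2k\theta=\tau R$. Thus

$$\tilde y\triangleq y-Bu_p=Bh'+e',\qquad \|e'\|_1\le4\tau R,\qquad |\tilde y|\le\theta\lambda.$$

Take $z=((h')_+,(-h')_+)$, and consider a row with $\tilde y_i\ge0$. If some $a$ with $z_a>0$ has $G_{ia}\ge\lambda_i$, then $P_i(z)\ge\theta\lambda_i\ge\tilde y_i$. Otherwise no term of $P_i(z)$ is truncated, and $P_i(z)\ge(Bh')_i\ge\tilde y_i-|e'_i|$. Negative rows are symmetric. Hence $E_\lambda(\tilde y,z)\le4\tau R$.

(ii) *Each stage contracts $D$, up to an additive error.* Throughout the round,

$$\|p\|_0\le\frac{TR}{\theta}=\frac{2Tk}{\tau},\qquad \|\lambda\|_1\le\frac{4R+3TR}{\theta}\le\frac{14Tk}{\tau}.$$

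Let $(u,z)$ solve Eq (5). Put $g=h-u$ and $J=\lceil42Tk/\tau^3\rceil$. Then

$$\|g\|_0+J\le K,\qquad \sqrt{\kappa\|\lambda\|_1/J}\le\tau,\qquad E_\lambda(Bg,z)\le5\tau R.$$

Since $|h|-p\le|g|$ and $\|z\|_1\le D(p)\le R$, Lemma 1 gives

$$\|(|h|-p-\bar z)_+\|_1\le(1-\gamma)D(p)+6\tau R.$$

Rounding $\bar z$ loses at most $2k\theta=\tau R$ on the support of $h$. The updated vector $p'$ therefore satisfies $D(p')\le(1-\gamma)D(p)+7\tau R$. After $T$ stages,

$$D(p)\le(e^{-4}+7/120)R.$$

(iii) *The new iterate is accurate.* Comparing $\hat u$ with $u_p$ gives $\|y-B\hat u\|_1\le3D(p)+\tau R$. The vector $h-\hat u$ is $K$-sparse, so Eq (2) yields $\|h-\hat u\|_1\le3D(p)+2\tau R$. Keeping the $k$ largest entries at most doubles the distance to the $k$-sparse vector $x^*$. Including the rounding, the new error is at most

$$\left(6e^{-4}+\tfrac{42}{120}+\tfrac{4}{120}+\tfrac1{200}\right)R<\frac R2.\qquad ∎$$

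**Theorem 1 (Approximation below three).** *Let $1\le\kappa<3$. Suppose that $\kappa_K(B)\le\kappa$ for $K=\lceil48Tk/\tau^3\rceil=O(k/(3-\kappa)^4)$. Algorithm 1 returns a $k$-sparse $x$ with*

$$f(x)\le\left(1+\frac{720}{3-\kappa}\right)f^*+\delta.$$

*It is deterministic and runs in time polynomial in the input size, $1/(3-\kappa)$ and $\log(1/\delta)$.*

**Proof.** Let $x^t$ and $R_t=2^{1-t}\|b\|_1$ be the iterate and radius after $t$ rounds. Initially,

$$\|x^*\|_1\le\|Bx^*\|_1\le\|b\|_1+f^*\le R_0.$$

Let $t$ be the first index with $\tau R_t<f^*$ or $3R_t\le\delta$. Lemma 2 applies to all earlier rounds, so the algorithm reaches $x^t$ and $\|x^t-x^*\|_1\le R_t$. Thus

$$f(x^t)\le f^*+3R_t\le f^*+\max\{3f^*/\tau,\ \delta\},$$

and $3/\tau=720/(3-\kappa)$. There are $O(\log(2+\|b\|_1/\delta))$ rounds, each solving at most $T+1$ linear programs. ∎

In particular, suppose that $b=Bx^\circ+e$ with $x^\circ$ being $k$-sparse. In the normalization of Eq (2), the output satisfies $\|x-x^\circ\|_1\le(2+720/(3-\kappa))\|e\|_1+\delta$.

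## 4. Hardness Reduction

The hypothesis rETH states that, for some $c>0$, no bounded-error randomized algorithm decides 3-SAT on $N$ variables in time $O(2^{cN})$. We use two published facts.

- **Sparsification** (Impagliazzo et al., 2001). Under rETH, there are $c>0$ and an integer $\Lambda$ for which this lower bound holds on formulas with at most $\Lambda N$ clauses.
- **Isolation** (Valiant and Vazirani, 1986). Choose $j$ uniformly from $\{2,\dots,N+1\}$ and add $j$ random affine equations over $\mathbb F_2$ to a satisfiable formula. With probability at least $1/(8N)$, exactly one solution remains.

Call a formula with at most $\Lambda N$ clauses and at most $N+1$ affine equations *isolated* if it has exactly one solution. Solutions can be verified. To contradict rETH, it therefore suffices to solve isolated formulas with constant probability in time $O(2^{c'N})$ for some $c'<c$.

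### 4.1 Matrix Reformulation of Satisfiability

The next lemma adapts the vector-valued Hadamard test of Guruswami et al. (2024).

**Lemma 3.** *Fix $\eta\in(0,1)$ and a positive integer $d$, and put $q=7\lceil8\ln(1/\eta)\rceil$. There are an integer $r$ and a finite set $\Omega$, independent of $N$, such that the following holds for large $N$.*

*From an isolated formula one can construct a field $\mathbb F$ with $N/d\le r\log_2|\mathbb F|\le N/d+r$, and a check for each $\omega\in\Omega$. A check is a polynomial-time predicate of $XW_\omega$, where $X\in\mathbb F^{r\times r}$ and $W_\omega\in\{0,1\}^{r\times q}$. One matrix $X^*$ passes all checks, and the solution can be read from it. Every other matrix passes at most $\eta|\Omega|$ checks.*

**Proof.** Put $H=(\Lambda+2)d$, $r=d+3Hd^2+27H^3$ and $\ell=r\lceil N/(dr)\rceil$. Add variables constrained to be zero, so that an assignment consists of blocks $w_1,\dots,w_d\in\mathbb F_2^\ell$.

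Each clause or equation says that a product of three affine forms vanishes. For large $N$ there are at most $H\ell$ constraints. After adding trivial ones, we can write the system as

$$L_{3e-2}(w)\odot L_{3e-1}(w)\odot L_{3e}(w)=0\quad(e\in[H]),\qquad L_i(w)=o_i+\sum_{j\in[d]}M_{ij}w_j,$$

with known $o_i\in\mathbb F_2^\ell$ and $M_{ij}\in\mathbb F_2^{\ell\times\ell}$.

Let $X$ consist of $r$ columns in $\mathbb F_2^\ell$. We name them $w_j$, $z_{ijl}$ and $p_{ii'i''}$, where $j,l\in[d]$ and $i,i',i''\in[3H]$. Write $\tilde L_i=o_i+\sum_jz_{ijj}$. The equations

$$z_{ijl}=M_{ij}w_l,\qquad p_{ii'i''}=\tilde L_i\odot\tilde L_{i'}\odot\tilde L_{i''},\qquad p_{3e-2,3e-1,3e}=0$$

have exactly one solution $X^*$. With fresh uniform bits $s,s',s''$ in each line, test whether

$$\begin{aligned}
\sum s_{ij}s'_l\,z_{ijl}&=\Big(\sum s_{ij}M_{ij}\Big)\Big(\sum s'_lw_l\Big),\\
\sum s_is'_{i'}s''_{i''}\,p_{ii'i''}&=\Big(\sum s_i\tilde L_i\Big)\odot\Big(\sum s'_i\tilde L_i\Big)\odot\Big(\sum s''_i\tilde L_i\Big),\\
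\sum s_e\,p_{3e-2,3e-1,3e}&=0.
\end{aligned}$$

These tests read $2+4+1=7$ sums of columns of $X$, and $X^*$ always passes. If $X\ne X^*$, then in some coordinate of some test the difference of the two sides is a nonzero linear, bilinear or trilinear form in the bits. Such a form is nonzero with probability at least $1/8$.

A check consists of $\lceil8\ln(1/\eta)\rceil$ independent repetitions, and $\Omega$ is the set of all choices of the bits. Finally, take $|\mathbb F|=2^{\ell/r}$ and identify $\mathbb F_2^\ell$ with $\mathbb F^r$ by an additive bijection. This preserves sums of columns. ∎

Note that $q$ does not depend on $d$.

### 4.2 Proposed Reduction

We express local consistency by linear equations, as in Arora et al. (1997). The parameter $\Delta$ is a large multiple of $|\Omega|$, independent of $N$.

**Algorithm 2: From an Isolated Formula to Problem (1)**

**(S.0)** Take a complete bipartite graph with $\Delta$ vertices on each side. Assign a check $\omega(u)$ to each left vertex $u$, using all checks equally often.

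**(S.1)** Draw independent uniform vectors $a_u\in\mathbb F^r$ for the left vertices and $c_v\in\mathbb F^r$ for the right vertices. Put $Q_u=[a_u,W_{\omega(u)}]$.

**(S.2)** The *labels* at $u$ are the matrices $Y\in\mathbb F^{r\times(q+1)}$ whose last $q$ columns pass the check $\omega(u)$. The labels at $v$ are all $y\in\mathbb F^{1\times r}$. Labels at different vertices are regarded as distinct. On the edge $(u,v)$, the *symbol* of $Y$ is $c_v^TY$ and the symbol of $y$ is $yQ_u$.

**(S.3)** Form matrices $U$ and $C$ with one column per label.

- $U$ has a row for each edge $(u,v)$ and each $\sigma\in\mathbb F^{1\times(q+1)}$. Labels with symbol $\sigma$ on this edge have entry $+1$ if they are at $u$, and $-1$ if they are at $v$. All other entries are zero.
- $C$ has a row for each vertex, equal to the indicator of its labels.

**(S.4)** Output

$$B=\begin{bmatrix}(2/\Delta)U\\ C\end{bmatrix},\qquad b=\begin{bmatrix}0\\ \mathbf 1\end{bmatrix},\qquad k=2\Delta.$$

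The construction has the following properties.

**(a) Planted solution.** Call the labels $X^*Q_u$ and $c_v^TX^*$ *true*, and all others *false*. The two true labels on an edge have the same symbol. The indicator $x^*$ of the true labels therefore satisfies $Bx^*=b$ and $\|x^*\|_0=k$.

**(b) Columns and rows.** Every label occurs in exactly $\Delta$ rows of $U$, so every column of $B$ has $\ell_1$ norm 3. Within each row, the nonzero entries have equal magnitude.

**(c) Size.** For fixed $\eta,d,\Delta$, the instance has size and construction time $2^{O(qN/d)}$, with an absolute constant in the exponent.

### 4.3 Theoretical Analysis

An edge *separates* a set of labels at one of its endpoints if it gives them distinct symbols. Put $g=r(q+1)$.

**Lemma 4.** *With probability tending to one as $N\to\infty$, the following hold.*

*(G1) Any $r$ of the $a_u$ are linearly independent, and so are any $r$ of the $c_v$.*

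*(G2) For every vertex and every set of $s$ labels there, at most $gs$ incident edges fail to separate the set.*

**Proof.** The numbers $r$, $g$ and $\Delta$ are fixed while $|\mathbb F|\to\infty$. This gives (G1).

For (G2) we may assume $gs<\Delta$. There are at most $|\mathbb F|^{gs}$ sets of $s$ labels at a vertex. An edge can fail only if its random vector at the opposite endpoint annihilates the difference of two labels in the set. For a fixed set, these events are independent and have probability at most $s^2/|\mathbb F|$ each. The probability that some set has $gs+1$ failing edges is thus at most

$$|\mathbb F|^{gs}\,2^\Delta\,(s^2/|\mathbb F|)^{gs+1}=O(1/|\mathbb F|).$$

Sum over the boundedly many vertices and values of $s$. ∎

The main step shows that false labels expand almost perfectly. Part (i) uses a subsampling argument of the kind used for randomly punctured codes (Lund and Potukuchi, 2020; Ferber et al., 2022). Part (iii) is the counting argument of Kővári et al. (1954).

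**Lemma 5.** *Fix $\eta$, $d$ and a function $K(k)\le k^{1+o(1)}$. Let $\Delta$ be sufficiently large in terms of these, put $K=K(2\Delta)$, and assume (G1) and (G2). Let $\Phi$ be a nonempty set of at most $K$ false labels, and let $\Psi$ consist of $\Phi$ and all true labels. Then some label in $\Phi$ shares at most $8\eta\Delta$ of its rows of $U$ with other labels in $\Psi$.*

**Proof.** We consider only labels in $\Psi$. The $o(\Delta)$ terms below are uniform in $N$ and $\Phi$.

(i) *Collisions at one vertex.* Consider a vertex with $s\ge2$ labels. For an incident edge $e$, let $s_e$ be the number of these labels whose symbol on $e$ equals that of another one of them.

If $s_e\ge\eta s$, there are at least $\eta s/3$ disjoint pairs with equal symbols on $e$. Sample each label independently with probability $\min\{1,\sqrt{3/(\eta s)}\}$. With probability at least $1/2$, the sample contains one of these pairs, and then $e$ fails to separate it.

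The sample has expected size at most $\sqrt{3s/\eta}$. By (G2), at most $2g\sqrt{3s/\eta}$ edges have $s_e\ge\eta s$. Since $s\le K+1$,

$$\sum_es_e\le s\,(\eta\Delta+o(\Delta)).$$

The vertices with $s\ge2$ carry at most $2|\Phi|$ labels in total. Summing the last display over these vertices gives a number $I\le2|\Phi|(\eta\Delta+o(\Delta))$.

Call a row *crowded* if it contains two labels from the same vertex. At least two labels in such a row are counted by $I$, and at most one is not. The crowded rows therefore contain at most $3I/2$ occurrences of labels.

Every other shared row contains exactly one left and one right label. If either is true, both are. Let $\Gamma$ be the bipartite graph on $\Phi$ whose edges are the uncrowded rows containing two false labels. A label has at most one $\Gamma$-neighbor at each vertex. It remains to count the edges of $\Gamma$.

(ii) *Labels induced by a common matrix.* Put $t=\Delta^{3/4}$. As long as there is a matrix $X$ for which at least $t$ unassigned left labels in $\Phi$ have the form $XQ_u$, assign all these labels to a cluster with matrix $X$. This produces $J\le K/t\le\Delta^{1/4+o(1)}$ clusters with distinct matrices.

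The matrix of a cluster differs from $X^*$, because its labels are false. Those labels lie at distinct vertices whose checks the matrix passes. By Lemma 3, each cluster has at most $\eta\Delta$ labels.

Call a right vertex $v$ *exceptional* if $c_v^TX=c_v^TX'$ for two distinct cluster matrices. By (G1), there are at most $rJ^2$ such vertices. They account for at most $rJ^2|\Phi|$ edges of $\Gamma$.

Now let $y$ be a label at a non-exceptional vertex $v$. At most one cluster has $c_v^TX=y$, and it supplies at most $\eta\Delta$ neighbors of $y$. A neighbor $XQ_u$ in any other cluster satisfies $(c_v^TX-y)a_u=0$, where $c_v^TX-y\ne0$. By (G1), that cluster supplies fewer than $r$ neighbors. The number of edges at assigned labels is therefore at most

$$|\Phi|\,(rJ^2+\eta\Delta+rJ)=|\Phi|\,(\eta\Delta+o(\Delta)).$$

(iii) *The remaining labels.* By (G1), right labels $y_1,\dots,y_r$ at distinct vertices $v_1,\dots,v_r$ determine a unique $X$ with $c_{v_i}^TX=y_i$ for all $i$. A common neighbor $Y$ at $u$ satisfies $c_{v_i}^T(Y-XQ_u)=0$ for all $i$, so $Y=XQ_u$. These $r$ labels thus have fewer than $t$ unassigned common neighbors.

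An unassigned left label of degree at least $\eta\Delta$ has at least $(\eta\Delta/r)^r$ sets of $r$ neighbors. There are at most $|\Phi|K^{r-1}$ such sets altogether, and every degree is at most $\Delta$. The unassigned labels of degree at least $\eta\Delta$ therefore account for at most

$$\Delta\cdot t\,|\Phi|K^{r-1}\Big(\frac r{\eta\Delta}\Big)^r\le|\Phi|\,\Delta^{3/4+o(1)}$$

edges. The other unassigned left labels account for at most $\eta\Delta|\Phi|$ edges.

By (ii) and (iii), $\Gamma$ has at most $|\Phi|(2\eta\Delta+o(\Delta))$ edges. The number of occurrences of false labels in shared rows is at most

$$\tfrac32I+2|\Phi|\,(2\eta\Delta+o(\Delta))\le|\Phi|\,(7\eta\Delta+o(\Delta))\le8\eta\Delta|\Phi|.$$

Averaging over $\Phi$ proves the lemma. ∎

**Theorem 2 (Hardness above three).** *Assume rETH. Fix $\epsilon\in(0,1)$ and a function $K$ with $k\le K(k)\le k^{1+o(1)}$. Consider instances of Eq (1) with the following promises:*

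- *$\kappa_{K(k)}(B)\le3+\epsilon$;*
- *within each row of $B$, the nonzero entries have equal magnitude;*
- *$b=Bx^*$ for a $k$-sparse $x^*\in\{0,1\}^n$.*

*No randomized polynomial-time algorithm finds, with probability at least $2/3$ on every such instance, a $K(k)$-sparse $x$ with $f(x)\le(1-\epsilon)f(0)$. This remains true if the running time may be multiplied by an arbitrary function of $k$.*

**Proof.** Choose $\eta<1/32$ with $3/(1-32\eta)\le3+\epsilon$. This fixes $q$. For a given $d$, choose $\Delta$ as in Lemma 5, with $\epsilon\Delta\ge r$. Apply Algorithm 2 to an isolated formula, and suppose that (G1) and (G2) hold.

(i) *The instance satisfies the promises.* Split a vector $h$ into its parts $h_{\rm t}$ and $h_{\rm f}$ on the true and false labels, and assume $\|h_{\rm f}\|_0\le K(k)$. If $h_{\rm f}\neq0$, apply Lemma 5 to its support to obtain a label $j$. Let $h'$ be $h$ with coordinate $j$ set to zero.

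On the unshared rows of $j$, the vector $Uh'$ vanishes and $|Uh|$ equals $|h_j|$. On its shared rows, $|Uh|\ge|Uh'|-|h_j|$. Hence

$$\|Uh\|_1\ge\|Uh'\|_1+(1-16\eta)\Delta|h_j|.$$

By induction, $\|Uh\|_1\ge(1-16\eta)\Delta\|h_{\rm f}\|_1$. Each vertex has one true label, so $\|Ch\|_1\ge\|h_{\rm t}\|_1-\|h_{\rm f}\|_1$. Together these give

$$\|Bh\|_1\ge\|h_{\rm t}\|_1+(1-32\eta)\|h_{\rm f}\|_1. \tag{6}$$

All columns have norm 3, so $\kappa_{K(k)}(B)\le3+\epsilon$. The other promises were verified in Section 4.2.

(ii) *A good output reveals the solution.* Let $x$ be $K(k)$-sparse with $f(x)\le(1-\epsilon)f(0)=(1-\epsilon)k$. Eq (6) with $h=x-x^*$ gives

$$\sum_{j\text{ true}}|x_j-1|\le(1-\epsilon)k.$$

The support of $x$ thus contains at least $\epsilon k$ true labels. At least $\epsilon\Delta\ge r$ of them are on one side, and by (G1) any $r$ of those determine $X^*$. We try the constantly many $r$-subsets of the support and test each resulting assignment.

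(iii) *Running time.* Suppose that the algorithm in the statement exists. The value $k=2\Delta$ does not depend on $N$. For large $N$, we therefore solve isolated formulas with probability at least $1/2$ in time $O(2^{C_0qN/d})$, where $C_0$ depends only on the algorithm's polynomial exponent. Runs that exceed the time bound are stopped. Since $q$ is independent of $d$, a large $d$ contradicts rETH. ∎

These instances have $f^*=0$, so Theorem 2 excludes every finite approximation factor. It applies to $K(k)=Ck$ for every constant $C$, which covers the orders used in Theorem 1.

## 5. On Convex and Non-Convex Relaxations

**Why the usual relaxation is insufficient.** For general matrices, it does not reach any condition number above one.

**Proposition 1.** *For every $K\ge2$ and $\kappa>1$, there are a matrix $B$ with unit $\ell_1$ columns and $\kappa_K(B)\le\kappa$, and a 2-sparse binary $x^*$, with the following property. For $b=Bx^*$, every minimizer of $\|x\|_1$ subject to $Bx=b$ satisfies $\|x-x^*\|_1\ge1$. So does every minimizer of $f(x)+\rho\|x\|_1$ with $\rho>0$.*

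**Proof.** Let $u_1,u_2,u_3\in\mathbb R^{3M}$ have entries $1/M$ on three disjoint blocks of size $M$. For $0<\epsilon<1$, put

$$B=[\,(1-\epsilon)u_1+\epsilon u_3,\ \ (1-\epsilon)u_2-\epsilon u_3,\ \ I_{3M}\,],\qquad x^*=(1,1,0,\dots,0).$$

A combination of the first two columns with coefficients $h_1,h_2$ has $\ell_1$ norm

$$(1-\epsilon)(|h_1|+|h_2|)+\epsilon|h_1-h_2|,$$

and its entries are at most $(|h_1|+|h_2|)/M$ in magnitude. Hence $\|Bh\|_1\ge(1-\epsilon-2K/M)\|h\|_1$ for $K$-sparse $h$. Small $\epsilon$ and large $M$ give $\kappa_K(B)\le\kappa$.

If $x_1,x_2>0$, the displayed norm at $(x_1,x_2)$ is less than $x_1+x_2$. Expressing that combination through the identity columns then preserves $Bx$ and strictly decreases $\|x\|_1$. Every minimizer therefore has $x_1\le0$ or $x_2\le0$. ∎

**When the usual relaxation is sufficient.** The *null space constant* $\alpha_s(B)$ is the least $\alpha$ such that $\|v_S\|_1\le\alpha\|v_{S^c}\|_1$ whenever $Bv=0$ and $|S|\le s$. It is classical that $\ell_1$ minimization recovers every $k$-sparse vector if $\alpha_k<1$. Any finite $\alpha_{2k}$ permits stable recovery by an unrestricted decoder (Cohen et al., 2009).

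**Lemma 6.** *Suppose that within each row of $B$ the nonzero entries have equal magnitude, and that $\kappa_{s+J}(B)\le\kappa$. Then*

$$\alpha_s(B)\le\frac{\kappa-1}2+\kappa\sqrt{s/J}.$$

**Proof.** Normalize as in Eq (2). Given $v$ and $S$, take $g=v_S$ and $z=((-v_{S^c})_+,(v_{S^c})_+)$. Then $Bg=Gz$.

Let $\lambda_i$ be the common magnitude in row $i$ if that row has a nonzero entry in a column of $S$, and zero otherwise. Then $\|\lambda\|_1\le\kappa s$. Rows of the first kind are not truncated, and $Bg$ vanishes on the others. Hence $E_\lambda(Bg,z)=0$. The supports of $g$ and $\bar z$ are disjoint, so Eq (3) gives the claim. ∎

For such matrices, including all binary ones, $\ell_1$ minimization therefore succeeds whenever the condition number is at most $\kappa<3$ at a suitable order $O(k/(3-\kappa)^2)$.

**Limits of non-convex methods.** The same lemma transfers the lower bound to the null space constant, and from there to general Lipschitz objectives.

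**Theorem 3 (Hardness above null space constant one).** *Assume rETH. Fix $\epsilon>0$ and a function $K$ with $k\le K(k)\le k^{1+o(1)}$. Given $B$, $k$ and $b=Bx^*$, where $x^*$ is binary and $k$-sparse, neither of the following tasks has a bounded-error randomized polynomial-time algorithm.*

*(i) Recover $x^*$ under the promise $\alpha_{K(k)}(B)\le1+\epsilon$.*

*(ii) Let $\varphi(x)\triangleq\min\{\|x-w\|_1:Bw=b\}$, a convex function that is 1-Lipschitz in $\ell_1$. Find a $K(k)$-sparse $x$ with $\varphi(x)\le\varphi(0)/5$, under the promise that*

$$\frac{\|x-x^*\|_1}{1+\epsilon}\le\varphi(x)\le\|x-x^*\|_1\quad\text{for all }K(k)\text{-sparse }x.$$

**Proof.** We may assume $\epsilon\le1/5$. Put $s=2K(k)$ and $J=\lceil64/\epsilon^2\rceil s$. Take the instances of Theorem 2 for the order $s+J\le k^{1+o(1)}$. Lemma 6 gives

$$\alpha_s(B)\le1+\epsilon/2+4\cdot\epsilon/8=1+\epsilon.$$

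Recovering $x^*$ would contradict Theorem 2. This proves (i).

For (ii), the upper bound on $\varphi$ follows by taking $w=x^*$. For the lower bound, let $S$ be the support of $h=x-x^*$, so that $|S|\le s$. If $Bw=b$, then $v=w-x^*$ lies in the kernel of $B$, and

$$\|h\|_1\le\|(h-v)_S\|_1+(1+\epsilon)\|v_{S^c}\|_1\le(1+\epsilon)\|x-w\|_1.$$

The promise therefore holds. Finally, $\varphi(x)\le\varphi(0)/5$ implies

$$f(x)\le L\varphi(x)\le\frac{L\|x^*\|_1}{5}\le\frac{3+\epsilon}{5}f(0)\le(1-\epsilon)f(0),$$

which again contradicts Theorem 2. ∎

For $A=I$, the least complementarity error of the non-separable MPEC of Yuan and Ghanem at a point $w$ is the $\ell_1$ distance from $w$ to the $k$-sparse vectors. On the instances above, this error has a unique global minimizer over $\{w:Bw=b\}$, namely $x^*$. Under rETH, no initialization, penalty schedule or multiplier rule finds it in polynomial time on all of them.

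## 6. Conclusions

Sparse $\ell_1$ regression has a polynomial-time constant-factor approximation when its restricted condition number is bounded by a constant below three, at a large enough multiple of the sparsity. Under rETH it has no such approximation for any bound above three. Multi-stage convex programming attains this threshold, while the usual $\ell_1$ relaxation can fail arbitrarily close to one. In terms of the null space constant, the usual relaxation is already optimal under rETH.

Three questions remain open: the boundary case $\kappa=3$, hardness at orders polynomially larger than $k$, and whether the lower bound can be based on NP-hardness. We have not optimized the constants or tested Algorithm 1 numerically.

## References

- Z. Allen-Zhu, R. Gelashvili, and I. Razenshteyn. Restricted isometry property for general $p$-norms. *IEEE Trans. Inf. Theory*, 2016.
- B. Applebaum, B. Barak, and A. Wigderson. Public-key cryptography from different assumptions. *STOC*, 2010.
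- S. Arora, L. Babai, J. Stern, and Z. Sweedyk. The hardness of approximate optima in lattices, codes, and systems of linear equations. *J. Comput. Syst. Sci.*, 1997.
- K. Axiotis and M. Sviridenko. Sparse convex optimization via adaptively regularized hard thresholding. *JMLR*, 2021.
- R. Berinde, A. Gilbert, P. Indyk, H. Karloff, and M. Strauss. Combining geometry and combinatorics: A unified approach to sparse signal recovery. *Allerton*, 2008.
- E. Candès, M. Wakin, and S. Boyd. Enhancing sparsity by reweighted $\ell_1$ minimization. *J. Fourier Anal. Appl.*, 2008.
- R. Carr, L. Fleischer, V. Leung, and C. Phillips. Strengthening integrality gaps for capacitated network design and covering problems. *SODA*, 2000.
- A. Cohen, W. Dahmen, and R. DeVore. Compressed sensing and best $k$-term approximation. *J. Amer. Math. Soc.*, 2009.
- A. Ferber, M. Kwan, and L. Sauermann. List-decodability with large radius for Reed–Solomon codes. *IEEE Trans. Inf. Theory*, 2022.
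- D. Foster, H. Karloff, and J. Thaler. Variable selection is hard. *COLT*, 2015.
- V. Guruswami, B. Lin, X. Ren, Y. Sun, and K. Wu. Parameterized inapproximability hypothesis under Exponential Time Hypothesis. *STOC*, 2024.
- R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.*, 2001.
- P. Indyk and I. Razenshteyn. On model-based RIP-1 matrices. *ICALP*, 2013.
- P. Jain, A. Tewari, and P. Kar. On iterative hard thresholding methods for high-dimensional M-estimation. *NIPS*, 2014.
- T. Kővári, V. T. Sós, and P. Turán. On a problem of K. Zarankiewicz. *Colloq. Math.*, 1954.
- H. Lin, V. Mirrokni, and D. P. Woodruff. The condition-number barrier in sparse least squares. arXiv:2608.02588, 2026.
- B. Lund and A. Potukuchi. On the list recoverability of randomly punctured codes. *RANDOM*, 2020.
- B. K. Natarajan. Sparse approximate solutions to linear systems. *SIAM J. Comput.*, 1995.
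- G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.
- E. Price, S. Silwal, and S. Zhou. Hardness and algorithms for robust and sparse optimization. *ICML*, 2022.
- A. Tillmann and M. Pfetsch. The computational complexity of the restricted isometry property, the nullspace property, and related concepts in compressed sensing. *IEEE Trans. Inf. Theory*, 2014.
- L. Valiant and V. Vazirani. NP is as easy as detecting unique solutions. *Theor. Comput. Sci.*, 1986.
- G. Yuan and B. Ghanem. Sparsity constrained minimization via mathematical programming with equilibrium constraints. arXiv:1608.04430, 2016.
- T. Zhang. Analysis of multi-stage convex relaxation for sparse regularization. *JMLR*, 2010.
- Y. Zhang, M. Wainwright, and M. Jordan. Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. *COLT*, 2014.
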